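# The Memory Cost of Asynchronous SGD: Lower Bounds for Servers That Store $m$ Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Rescaled ASGD (Mahran, Maranjyan and Richtárik, 2026) stores only the model, yet the leading term of its time complexity equals that of methods with gradient buffers. We show that, under the assumptions of its analysis, memory nevertheless changes the best leading term by a power of the number of workers $n$. Consider servers that store $m$ vectors and combine them linearly, with coefficients of any sign that may depend continuously on the inner products of all past gradients. For one explicit list of harmonic computation times, every such server needs time $\tilde\Omega(n^{1/(2m)})\cdot\Delta L\sigma^2/(n\varepsilon^2)$ to find an $\varepsilon$-stationary point. An extension of Rescaled ASGD with $m$ vectors achieves the factor $\tilde{\mathcal O}(n^{1/m})$. Thus three vectors are polynomially faster than every stepsize rule in this class, and no constant number of vectors is optimal. Coming within polylogarithmic factors of our best rate takes $\Theta(\log n/\log\log n)$ vectors. The proof combines a volume argument with a hard function obtained from Brouwer's fixed-point theorem.

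## 1 Introduction

We study the problem

$$\min_{\mathbf x\in\mathbb R^d}\Big\{F(\mathbf x):=\frac1n\sum_{i=1}^nF_i(\mathbf x)\Big\},\qquad F_i(\mathbf x)=\mathbb E_{\xi\sim\mathcal D_i}[f_i(\mathbf x;\xi)],\tag{1}$$

with smooth, possibly non-convex $F_i$. Only worker $i$ can sample a gradient of $F_i$, and each sample takes time $\tau_i$. A server must return an $\varepsilon$-stationary point, meaning a point $\bar{\mathbf x}$ with $\mathbb E\|\nabla F(\bar{\mathbf x})\|^2\le\varepsilon$.

Two averages of the computation times will matter:

$$\tau_A:=\frac1n\sum_i\tau_i,\qquad \tau_{1/2}:=\Big(\frac1n\sum_i\sqrt{\tau_i}\Big)^2 .$$

Our running example has many fast workers and a few very slow ones:

$$\tau_i:=\text{the least power of two that is at least }(n/i)^2.\tag{2}$$

Here $\tau_A=\Theta(n)$ and $\tau_{1/2}=\Theta(\log^2n)$.

**Table 1.** Coefficient of $\Delta L\sigma^2/(n\varepsilon^2)$ in the time complexity, up to constants, when every $F_i$ is $L$-smooth. The model counts as one vector. The last row requires $n^{1/m}\ge C\log^2n$.

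| Method | Vectors | General times | Times (2) |
|---|---|---|---|
| Malenia SGD (Tyurin and Richtárik, 2023) | $2$ | $\tau_A$ | $n$ |
| Ringleader ASGD (Maranjyan and Richtárik, 2026) | $\mathcal O(n)$ | $\tau_A$ | $n$ |
| Rescaled ASGD (Mahran et al., 2026) | $1$ | $\tau_A$ | $n$ |
| Tiered ASGD (Theorem 4.2) | $m$ | $n^{1/m}\tau_{1/2}$ | $n^{1/m}\log^2n$ |
| **Lower bound (Theorem 4.1)** | $m$ | | $n^{1/(2m)}/\log^2n$ |

**Rescaling Instead of Storing.** Mahran et al. (2026) apply each gradient on arrival, with a stepsize proportional to $\tau_i$. Their leading term matches the lower bound of Tyurin and Richtárik (2023), and they conclude that extra memory is not needed. The two results concern different classes, however. The lower bound constrains only the smoothness of $F$, and its local objectives have smoothness constants of order $nL$. The analysis of Rescaled ASGD also constrains each $F_i$. We ask whether memory remains unnecessary when the $F_i$ are as smooth as $F$.

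**From One Time Scale to Many.** A fraction $p$ of the workers contributes a $pL$-smooth part of $F$. The gradient of this part stays accurate for about $1/p$ steps of size $1/L$, so its noise can be averaged over that many steps. A small group of slow workers therefore needs a long averaging window, while a large group tolerates only a short one. The natural implementation uses one vector per window length. Our main result limits how well any linear scheme can serve many window lengths with few vectors.

**Contributions and Insights.** We prove a lower bound on the leading term for servers with $m$ vectors (Theorem 4.1). It allows negative, time-varying and adaptive coefficients, and it applies to the best iterate. The mechanism is that writing new samples into an $r$-dimensional memory shrinks the volume occupied by old samples. After enough writes, only $r-1$ dimensions of the old content survive. Each time scale thus uses up one vector.

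We also show that the exponent is correct within a factor of two (Theorem 4.2). This determines, up to constants, the memory needed for a given leading term (Corollary 4.3).

## 2 Problem Setup

We use the fixed-computation model (Mishchenko et al., 2022). All workers start at the point $\mathbf 0$ at time zero. Worker $i$ delivers gradients at times $\tau_i,2\tau_i,\dots$, receives a new point after each delivery, and keeps no other state. Ties are resolved in a fixed order. Our assumptions are those of Mahran et al. (2026), with a common bound $L$ on all smoothness constants.

**Assumption 2.1 (Stochastic Gradients).** Samples are independent. For all $i$ and $\mathbf x$, the vector $\nabla f_i(\mathbf x;\xi)$ has mean $\nabla F_i(\mathbf x)$ and variance at most $\sigma^2$.

**Assumption 2.2 (Objective Functions).** Every $\nabla F_i$ is $L$-Lipschitz, and $F(\mathbf 0)-\inf F\le\Delta$.

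**Assumption 2.3 (Bounded Heterogeneity).** For all $i$ and $\mathbf x$, we have $\|\nabla F_i(\mathbf x)\|^2\le\zeta^2+\rho^2\|\nabla F(\mathbf x)\|^2$.

**Assumption 2.4 (Harmonic Periods).** Of any two computation times, one is an integer multiple of the other.

Throughout, $L,\Delta,\sigma,\zeta>0$ and $\rho\ge0$. Logarithms are natural, and $\tau_{\max}:=\max_i\tau_i$. The times (2) satisfy Assumption 2.4.

## 3 Asynchronous SGD with $m$ Vectors and Tiered ASGD

**Definition 3.1 ($m$-Vector Method).** The server has $m$ registers in $\mathbb R^d$, initially zero. On each arrival it does three things:

1. It replaces every register by a linear combination of the registers and the arriving gradient.
2. It sends a linear combination of the new registers to the delivering worker.
3. It names a linear combination of the new registers as a *candidate*.

At the $k$-th arrival, all coefficients are continuous real functions of the Gram matrix of the first $k$ gradients. These functions may depend on $k$, $\varepsilon$, the $\tau_i$ and the constants of Section 2, but not on $d$. The starting point is also a candidate. The output is a candidate selected by an arbitrary, possibly random, rule.

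With $m=1$, this covers Asynchronous SGD with any deterministic stepsize schedule, as well as delay-adaptive stepsizes, norm clipping and AdaGrad-Norm. A second vector allows momentum. It also allows the gathering phase of Malenia SGD when the $\tau_i$ are known, with interrupted computations replaced by discarded ones. Gradient tables take $\mathcal O(n)$ vectors. A real server could not recover the whole Gram matrix from its registers, and granting it only strengthens the lower bound.

**Tiered ASGD.** Put $\lambda:=n^{1/m}$ and $a_i:=\sqrt{\tau_i/\tau_{1/2}}$. The $a_i$ have mean one, so $a_i\le n$. Hence the *tiers*

$$\mathcal T_1:=\{i:a_i\le\lambda\},\qquad\mathcal T_l:=\{i:\lambda^{l-1}<a_i\le\lambda^l\}\quad(2\le l\le m)$$

partition the workers. Empty tiers with $l\ge2$ are ignored. A *cycle* consists of the arrivals in an interval $(j\tau_{\max},(j+1)\tau_{\max}]$. Let $\omega_i:=\tau_i/(n\tau_{\max})$, so that each worker's weights sum to $1/n$ over a cycle.

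> **Algorithm 1: Tiered ASGD**
>
> **Input:** stepsize $\alpha$, averaging rates $\beta_l\in(0,1]$, cycle counts $M_0,M$.
>
> 1. Set $\mathbf x=\mathbf v_2=\dots=\mathbf v_m=\mathbf 0$. After every arrival, send the current $\mathbf x$ to the delivering worker.
> 2. For $M_0$ cycles, leave $\mathbf x$ unchanged. When $\mathbf g$ arrives from $i\in\mathcal T_l$ with $l\ge2$, add $\omega_i\mathbf g/M_0$ to $\mathbf v_l$.
> 3. For each subsequent cycle $t=0,\dots,M-1$:
>    - Call the current model $\mathbf x^t$. Set $\mathbf x\leftarrow\mathbf x-\alpha\sum_{l\ge2}\mathbf v_l$, and then $\mathbf v_l\leftarrow(1-\beta_l)\mathbf v_l$.
>    - When $\mathbf g$ arrives from $i\in\mathcal T_1$, set $\mathbf x\leftarrow\mathbf x-\alpha\omega_i\mathbf g$.
>    - When $\mathbf g$ arrives from $i\in\mathcal T_l$ with $l\ge2$, set $\mathbf v_l\leftarrow\mathbf v_l+\beta_l\omega_i\mathbf g$.
> 4. Return $\mathbf x^t$ for a uniformly random $t\in\{0,\dots,M-1\}$.

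This is an $m$-vector method, since the opening step of a cycle can be merged with its first arrival. For $m=1$, step 3 is Rescaled ASGD.

## 4 Lower Bound and Convergence Guarantees

Our main result is the following. All proofs are in Appendix B.

**Theorem 4.1 (Lower Bound for $m$ Vectors).** There are absolute constants $c,C>0$ with the following property. Let $n\ge2$ and $m\ge1$ satisfy $n^{1/m}\ge C\log^2n$. Let the computation times be (2), and let

$$\varepsilon\le c\min\Big\{\frac{\Delta L}{n^2},\ \frac{\zeta^2}{n^2},\ \frac{\sigma^2}{n^8}\Big\}.$$

For every $m$-vector method there is a finite-dimensional problem satisfying Assumptions 2.1–2.3 with $\rho=0$ on which, with probability at least $1/2$, every candidate $\mathbf x$ named up to time

$$c\cdot\frac{n^{1/(2m)}}{\sqrt{m^3\log n}}\cdot\frac{\Delta L\sigma^2}{n\varepsilon^2}$$

satisfies $\|\nabla F(\mathbf x)\|^2\ge4\varepsilon$. In particular, no output chosen by then is $\varepsilon$-stationary.

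The hard problem has bounded gradients and bounded additive noise. Any fixed $\zeta>0$ is allowed once $\varepsilon$ is small, so the theorem constrains the leading term. The next result shows that the obstacle is the limited memory.

**Theorem 4.2 (Time Complexity of Tiered ASGD).** Under Assumptions 2.1–2.4 and for $\varepsilon\le\Delta L$, Algorithm 1 with the parameters of Appendix B.4 returns an $\varepsilon$-stationary point in time

$$\mathcal O\Big(\frac{\Delta L\sigma^2}{n\varepsilon^2}\,n^{1/m}\tau_{1/2}+\frac{\Delta L(\sigma+\zeta)}{\varepsilon^{1.5}}\tau_{\max}+\frac{\Delta L(1+\rho)}{\varepsilon}\tau_{\max}+\frac{\sigma^2}{n\varepsilon}\tau_A\Big).$$

**How Much Memory Is Needed.** Fix the times (2) and the constants of Section 2. Let $T_m(\varepsilon)$ be the best worst-case time complexity among $m$-vector methods, and define its leading coefficient

$$\tau_m^*:=\limsup_{\varepsilon\to0}\ T_m(\varepsilon)\,\frac{n\varepsilon^2}{\Delta L\sigma^2}.$$

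**Corollary 4.3 (Memory–Time Trade-off).** If $n^{1/m}\ge C\log^2n$, then

$$\Omega\Big(\frac{n^{1/(2m)}}{\log^2n}\Big)\le\tau_m^*\le\mathcal O\big(n^{1/m}\log^2n\big).$$

For large $n$ and any target $\tau\in[\log^5n,\,n]$, the least $m$ with $\tau_m^*\le\tau$ is $\Theta(\log n/\log\tau)$.

For every fixed $m$, a server with $2m+1$ vectors therefore beats every $m$-vector method by a power of $n$. In particular, three vectors achieve $\tilde{\mathcal O}(n^{1/3})$, while no stepsize rule covered by Definition 3.1 takes Asynchronous SGD below $\tilde\Omega(n^{1/2})$.

## 5 Conclusion

When the local objectives are as smooth as their average, the best leading term of a linear asynchronous method depends on its memory. On the system (2), it is $n^{\Theta(1/m)}$ up to logarithms. The theorems of Mahran et al. (2026) are unaffected, but stepsize rescaling does not replace memory in this regime.

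We have not closed the gap between the exponents $1/(2m)$ and $1/m$. The lower bound also does not cover coordinate-wise operations, workers that keep state, or coefficients that are randomized or discontinuous. Continuity is used only to select the hard function, while the volume argument needs only linearity. We made no attempt to optimize the dimension or the powers of $n$ in the condition on $\varepsilon$.

## A Related Work

**Lower Bounds in the Fixed-Computation Model.** Tyurin and Richtárik (2023) prove that the coefficient $\tau_A$ is optimal when only $F$ is required to be $L$-smooth. Tyurin (2026) shows that similarity of the local objectives does not remove the dependence on $\tau_A$ for quadratics. Expressed in gradient norm, that bound is $\Omega(\tau_A\sigma^2/(n\varepsilon))$, which is the last term in Theorem 4.2. Neither result distinguishes methods by their memory.

**Structured Algorithm Classes.** Definition 3.1 is an asynchronous relative of the linear iterative methods of Arjevani et al. (2016) and Arjevani and Shamir (2016). The former prove a $\kappa^{1/p}$ bound for time-invariant methods with $p$ stored points, where $\kappa$ is the condition number.

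From Drori and Shamir (2020) we take two devices: mutually orthogonal noise vectors, and coefficients that depend on inner products. They also use the intermediate value theorem to place a large gradient at the single output of a continuous method. Our fixed-point step extends this idea to all candidates at once.

**Memory in Optimization.** Marsden et al. (2022) and Menart et al. (2026) prove trade-offs between bits and queries for non-smooth convex problems. Their algorithms are more general than ours, and their bounds concern the dimension. Linear streaming computations with few buffers also appear in private noise generation (Dvijotham et al., 2024).

**Multiple Time Scales.** Gradient sliding refreshes a smoother summand less often (Lan and Ouyang, 2022). Treating momentum as a moving average with a drift error is standard (Cutkosky and Mehta, 2020), and several averaging rates are used in practice (Pagliardini et al., 2024). Tiered ASGD combines these ideas with the weights and cycle decomposition of Mahran et al. (2026).

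## B Proofs

### B.1 Preliminaries

**Proof Outline.** The hard function has a scalar coordinate $s$. To be nearly stationary in the remaining coordinates, a point must contain many samples from each of $m+1$ groups of workers, taken at nearby values of $s$ (Lemmas B.2 and B.3). With $m$ vectors, this is possible in only a few unit intervals of $s$ (Lemmas B.4–B.6). We then put a slope in $s$ on those intervals, which costs little in function value.

**Notation.** Until the scaling step of Appendix B.3, we work in normalized units. Fix an $m$-vector method, a noise level $\sigma\ge2n^4$ and a horizon $T\ge\sigma^2$. Set

$$u:=\frac{\sigma^2}{n},\qquad q:=\lfloor(n/2)^{1/m}\rfloor\ge\frac{n^{1/m}}4,\qquad\mu:=\sqrt{\frac q{m\log n}}.$$

For a large enough $C$, the hypothesis $n^{1/m}\ge C\log^2n$ gives $n\ge100$, $m\le\log n$ and $\mu\ge226$.

For $l=0,\dots,m$, define disjoint groups of workers and their scales by

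$$\mathcal G_l:=\{i:q^{m-l}\le i<2q^{m-l}\},\qquad R_l:=n/|\mathcal G_l|.$$

Then $R_0\ge2$, $R_{l+1}=qR_l$, $R_m=n$ and $\sum_l1/R_l\le1$. By (2), $\tau_{\max}\le2n^2$, and $\tau_i\ge R_l^2/4$ on $\mathcal G_l$. In a closed time window of length $D\ge2n^2$, the number of computations started by $\mathcal G_l$ is therefore at most

$$\frac n{R_l}\Big(\frac{4D}{R_l^2}+1\Big)\le\frac{5nD}{R_l^3}.\tag{3}$$

Number the computations started by time $T$ as $k=1,\dots,K$, in order of their start. Computation $k$ is performed by worker $i_k$ at the point $\mathbf y_k$. The schedule is deterministic.

**The Hard Family.** Write $\mathbf x=(s,\mathbf w,\mathbf z)$, where $s\in\mathbb R$, $\mathbf w=(w_{l,j})_{0\le l\le m,\,|j|\le J}$ and $\mathbf z\in\mathbb R^{K^2}$. The integer $J$ is fixed below. We use three ingredients:

- An *admissible* function $\phi$: it has $\phi(0)=0$ and a $1$-Lipschitz derivative with values in $[-8,0]$.
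- The Huber function $h$, given by $h(\mathbf 0)=0$ and $\nabla h(\mathbf v)=\min\{1,\Lambda/\|\mathbf v\|\}\mathbf v$, with $\Lambda:=2\sqrt{m+1}$.
- The bump $\psi(t):=\cos^2(\pi t/2)$ for $|t|\le1$, and $\psi(t):=0$ otherwise. Its integer translates sum to one, and at most two are nonzero at any point.

For $i\in\mathcal G_l$, let

$$F_i(\mathbf x):=\phi(s)+h(\mathbf w,\mathbf z)-B_l(s,\mathbf w),\qquad B_l:=R_l^2\sum_{|j|\le J}\psi\Big(\frac s{R_l}-j\Big)\sin\frac{w_{l,j}}{R_l}.$$

For workers outside all groups, omit the term $B_l$. Thus $F=\phi+h-\sum_lB_l/R_l$. The sample losses are $f_i(\mathbf x;\xi):=F_i(\mathbf x)+\sigma\langle\xi,\mathbf z\rangle$, with $\xi$ uniform on the signed coordinate vectors of $\mathbb R^{K^2}$. Assumption 2.1 holds.

### B.2 Auxiliary Results

**Lemma B.1 (Regularity).** For every $J$ and every admissible $\phi$, each $F_i$ is $14$-smooth and $\|\nabla F_i\|\le5n$. Moreover, $F(\mathbf 0)-\inf F\le\int|\phi'|+2n$.

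*Proof.* The function $\phi+h$ is $1$-smooth. The gradient of $B_l$ is continuous and piecewise smooth. Its Hessian has diagonal entries of size at most $\pi^2$. Off the diagonal, at most two symmetric pairs of entries $(s,w_{l,j})$ are nonzero, each of size at most $\pi/2$. The Hessian norm is thus at most $\pi^2+\pi/\sqrt2<13$.

Next, $\|\nabla F_i\|\le8+\Lambda+(\pi+1)n\le5n$. Finally, $F(\mathbf 0)=0$, $h\ge0$ and $\sum_l|B_l|/R_l\le\sum_lR_l\le2n$. ∎

All stochastic gradients have norm at most $5n+\sigma$. Their Gram matrices therefore lie in compact sets that depend on neither $\phi$ nor $J$. By continuity, the method's coefficients up to time $T$ are bounded. So are the norms of its candidates, by a number independent of $\phi$ and $J$. We fix $J$ to be an integer above this number. Every candidate then has $|s|\le J$.

Let $j_l(s)$ be the integer nearest to $s/R_l$, with ties rounded down. Call $\mathbf x$ *balanced* if $\|\nabla_{\mathbf w,\mathbf z}F(\mathbf x)\|\le1/5$.

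**Lemma B.2 (Balanced Points).** If $\mathbf x$ is balanced and $|s|\le J$, then

$$\|\mathbf z\|\le\tfrac15,\qquad|w_{l,j_l(s)}|\ge\tfrac14\ \text{ for all }l,\qquad|\partial_sF(\mathbf x)-\phi'(s)|\le3.$$

*Proof.* We have $\nabla_{\mathbf w,\mathbf z}F=\nabla h-(\mathbf b,\mathbf 0)$, where $b_{l,j}=\psi(s/R_l-j)\cos(w_{l,j}/R_l)$. Since $\|\mathbf b\|\le\sqrt{m+1}$, we get $\|\nabla h\|<\Lambda$, and hence $\nabla h=(\mathbf w,\mathbf z)$. Therefore $\|\mathbf z\|\le1/5$ and $|w_{l,j}-b_{l,j}|\le1/5$.

Let $j=j_l(s)$. If $|w_{l,j}|<1/4$, then $b_{l,j}\ge\frac12\cos\frac18>0.49$, which contradicts the last inequality.

For each $l$, the at most two indices $j$ with $|s/R_l-j|<1$ satisfy $\sum_j|w_{l,j}|\le1+2/5$. Consequently,

$$|\partial_sF-\phi'|=\Big|\sum_{l,j}\psi'\Big(\frac s{R_l}-j\Big)\sin\frac{w_{l,j}}{R_l}\Big|\le\frac\pi2\cdot\frac75\sum_l\frac1{R_l}<3.\qquad∎$$

**The Reference Run.** This is the run in which computation $k$ draws $\xi_k=\mathbf e_k$. With probability at least $1-\binom K2/K^2\ge1/2$, the actual samples lie on distinct axes. On that event, some orthogonal map of the $\mathbf z$-space sends every $\mathbf e_k$ to $\xi_k$. This map preserves each $F_i$ and all inner products. By induction over arrivals, it sends the reference run to the actual run, and it preserves gradient norms. From now on we study the reference run, for an arbitrary admissible $\phi$.

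In this run, the $(\mathbf w,\mathbf z)$-part of gradient $k$ is

$$c_k\big(\mathbf w(\mathbf y_k),\mathbf z(\mathbf y_k)\big)+(-\mathbf b^k,\sigma\mathbf e_k).\tag{4}$$

Here $c_k$ is a scalar, and the first term has norm at most $\Lambda$. The vector $\mathbf b^k$ equals $\nabla_{\mathbf w}B_l(\mathbf y_k)$ if $i_k\in\mathcal G_l$, and zero if $i_k$ is in no group. By induction, the $\mathbf z$-part of any vector formed by the server is supported on computations already delivered.

Define

$$A_{l,j}:=\{k:\ i_k\in\mathcal G_l,\ |s(\mathbf y_k)/R_l-j|<1\}.$$

Each computation belongs to at most two of these sets.

**Lemma B.3 (Signal Comes with Noise).** Every balanced candidate satisfies, for each $l$,

$$\sum_{k\in A_{l,j_l(s)}}|z_k|\ge\frac\sigma{4R_l}.$$

*Proof.* Consider the linear subspace of vectors with $\mathbf w=-\sigma^{-1}\sum_kz_k\mathbf b^k$. By (4), it contains gradient $k$ whenever it contains $\mathbf y_k$. By induction, it contains everything the server forms. The entry $b^k_{l,j}$ has size at most $R_l$ and vanishes unless $k\in A_{l,j}$. The claim follows from $|w_{l,j_l(s)}|\ge1/4$. ∎

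We now measure how much of the past can reach the future. For a real time $a$, let $\Pi_a$ project onto the $\mathbf z$-coordinates of computations started strictly before $a$. Let $Z_b$ be the set of $\mathbf z$-parts of candidates named during $[b,T]$.

Call the pair $(a,b)$ **$(r,\delta)$-narrow** if there is a subspace $U\subseteq\operatorname{range}\Pi_a$ with $\dim U\le r$ and

$$\operatorname{dist}(\Pi_a\mathbf z,U)\le\delta\|\mathbf z\|\qquad\text{for all }\mathbf z\in Z_b.$$

This property passes to any pair $(a',b')$ with $a'\le a$ and $b'\ge b$, by using the subspace $\Pi_{a'}U$.

**Lemma B.4 (Computations in Progress Store Little).** If $b\le T$ and $b-a\ge\tau_{\max}$, then $(a,b)$ is $(m,n^{-3})$-narrow.

*Proof.* For $a\le0$ we have $\Pi_a=0$, so assume $a>0$. Stop the run after all arrivals strictly before $b$. Let $U_0$ be the span of the $\mathbf z$-parts of the registers. Let $I$ be the set of $n$ computations in progress, all of which started at time $a$ or later.

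By (4), gradient $k\in I$ has $\mathbf z$-part $\sigma\mathbf e_k+\mathbf p_k$, with $\|\mathbf p_k\|\le\Lambda$. The vectors $\mathbf p_k$ and those of $U_0$ are supported on delivered computations, so they vanish on $I$. Induction over later arrivals, again using (4), writes every $\mathbf z\in Z_b$ as

$$\mathbf z=\mathbf z^{\rm old}+\sum_{k\in I}\alpha_k(\sigma\mathbf e_k+\mathbf p_k)+\mathbf z^{\rm new}.$$

Here $\mathbf z^{\rm old}\in U_0$, and $\mathbf z^{\rm new}$ is supported on computations started at time $b$ or later. Reading off coordinate $k\in I$ gives $\alpha_k=z_k/\sigma$. Hence

$$\|\Pi_a\mathbf z-\Pi_a\mathbf z^{\rm old}\|\le\frac{\Lambda\sqrt n}{\sigma}\|\mathbf z\|\le n^{-3}\|\mathbf z\|.$$

Take $U=\Pi_aU_0$. ∎

**Lemma B.5 (Writing Erases a Dimension).** Let $r\ge1$, $\delta\in(0,1)$ and $\theta>0$. Let $a_1\le\dots\le a_Q$ and $b_1\le\dots\le b_Q$, with each $(a_j,b_j)$ being $(r,\delta)$-narrow. Let $A_j$ be a set of computations started before $a_j$, with no computation in more than two of the $A_j$. Suppose there are nonzero $\mathbf z^j\in Z_{b_j}$ with $\|\mathbf z^j|_{A_j}\|\ge\theta\|\mathbf z^j\|$. If

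$$\sqrt Q\,\delta\le\theta/2\qquad\text{and}\qquad Q\theta^2\ge8r\big(1+2\log(1/\delta)\big),\tag{5}$$

then $(a_1,b_Q)$ is $(r-1,(Q+1)\delta)$-narrow.

*Proof.* Let $U_j$ witness the narrowness of $(a_j,b_j)$, and let $P_j$ be the orthogonal projection onto $U_j$. Since $P_j\Pi_{a_j}=P_j$, we have $\|\Pi_{a_j}\mathbf z-P_j\mathbf z\|\le\delta\|\mathbf z\|$ on $Z_{b_j}$.

Let $I_1$ contain the computations started before $a_1$. For $j\ge2$, let $I_j$ contain those started in $[a_{j-1},a_j)$. For $k\in I_j$, put $\chi_k:=\|P_j\mathbf e_k\|^2$.

*Step 1: much is written.* Normalize $\|\mathbf z^j\|=1$. For $i\le j$ we have $Z_{b_j}\subseteq Z_{b_i}$. So, on the coordinates $I_i$, the vector $\mathbf z^j$ differs from $P_i\mathbf z^j$ by at most $\delta$ in norm. Also $|\langle P_i\mathbf z^j,\mathbf e_k\rangle|\le\sqrt{\chi_k}$ for $k\in I_i$. Since $A_j\subseteq I_1\cup\dots\cup I_j$,

$$\theta\le\Big(\sum_{k\in A_j}\chi_k\Big)^{1/2}+\sqrt Q\,\delta.$$

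Thus $\sum_{k\in A_j}\chi_k\ge\theta^2/4$ for each $j$, and $\sum_k\chi_k\ge Q\theta^2/8$. The set $I_1$ contributes at most $\operatorname{tr}P_1\le r$. By (5),

$$\sum_{j\ge2}\sum_{k\in I_j}\chi_k\ge2r\log(1/\delta).\tag{6}$$

*Step 2: volume contracts.* We claim that the $r$-th largest singular value of $\Phi:=P_1P_2\cdots P_Q$ is at most $\delta$. This is clear if some $U_j$ has dimension below $r$.

Otherwise, let the columns of $O_j$ be an orthonormal basis of $U_j$, and put $N_j:=O_{j-1}^\top O_j\in\mathbb R^{r\times r}$. Then $\Phi=O_1N_2\cdots N_QO_Q^\top$. Let $E_j$ project onto the coordinates $I_j$. The ranges of $P_{j-1}$ and $E_j$ are orthogonal, so

$$N_j^\top N_j=O_j^\top P_{j-1}O_j\preceq \mathrm{Id}-O_j^\top E_jO_j.$$

Taking determinants and using $1-x\le e^{-x}$ on the eigenvalues gives

$$(\det N_j)^2\le\exp\big(-\operatorname{tr}O_j^\top E_jO_j\big)=\exp\Big(-\sum_{k\in I_j}\chi_k\Big).$$

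By (6), the product of the $r$ largest singular values of $\Phi$ is at most $\delta^r$. This proves the claim.

*Step 3: the past is transmitted through $\Phi$.* Let $\mathbf z\in Z_{b_Q}$ and $j<Q$. Since $P_j\Pi_{a_{j+1}}=P_j$,

$$\|\Pi_{a_j}\mathbf z-P_j\cdots P_Q\mathbf z\|\le\delta\|\mathbf z\|+\|\Pi_{a_{j+1}}\mathbf z-P_{j+1}\cdots P_Q\mathbf z\|.$$

Iterating yields $\|\Pi_{a_1}\mathbf z-\Phi\mathbf z\|\le Q\delta\|\mathbf z\|$. Truncate the singular value decomposition of $\Phi$ to rank at most $r-1$. Its range is a subspace of $U_1$, and by Step 2 it lies within distance $\delta\|\mathbf z\|$ of $\Phi\mathbf z$. ∎

**Lemma B.6 (Few Intervals Are Balanced).** Let $N$ be the number of distinct values of $\lfloor s\rfloor$ among balanced candidates named by time $T$. Then $N\le C_1mT/(\mu u)$, where $C_1:=40000$.

*Proof.* Select one balanced candidate for each value, and call these candidates *hits*. At most $R_l+2\le2R_l$ hits share a value of $j_l(s)$. Set

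$$D_l:=\frac{R_lu}{40},\qquad\theta:=\frac1{2\sqrt\mu},\qquad Q:=\Big\lceil\frac{224q}\mu\Big\rceil,\qquad\delta_l:=\frac{q^l}{n^3},\qquad\eta:=\frac{80Q}{qu}.$$

We have $D_0\ge2n^2$, $D_m\le T$, $Q\le225q/\mu$ and $Q+1\le q$. Also $n^{-3}\le\delta_l\le n^{-2}$ and $\mu\le\sqrt n$. It follows that $\sqrt Q\,\delta_l\le n^{-3/2}\le\theta/2$ and $Q\theta^2\ge56m\log n$. Hence (5) holds for every $\delta=\delta_l$ and $r\le m$.

*Step 1: discard expensive hits.* Call a hit *light* if $|A_{l,j_l(s)}|\le\mu\sigma^2/R_l^2$ for every $l$. By (3), $\sum_j|A_{l,j}|\le10nT/R_l^3$. So at most $10T/(\mu uR_l)$ indices $j$ violate the bound at level $l$. The number of hits that are not light is therefore at most

$$20(m+1)\,T/(\mu u).\tag{7}$$

*Step 2: light hits use old samples.* Take a light hit named at time $t$, and any level $l$. By (3), $\mathcal G_l$ starts at most $\sigma^2/(4R_l^2)$ computations during $[t-2D_l,t]$. Since $\|\mathbf z\|\le1/5$, these contribute at most $\sigma/(10R_l)$ to the sum in Lemma B.3.

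Let $A$ be the part of $A_{l,j_l(s)}$ started before $t-2D_l$. Then $\sum_{k\in A}|z_k|\ge\sigma/(10R_l)$. Lightness and Cauchy–Schwarz give

$$\|\mathbf z|_A\|\ge\frac1{10\sqrt\mu}\ge\theta\|\mathbf z\|,\qquad\mathbf z\ne\mathbf 0.\tag{8}$$

*Step 3: each level costs a dimension.* Call $t\in[0,T]$ *$l$-dense* if $[t-D_l,t]$ contains at least $l\eta D_l$ light hits. Every time is $0$-dense. We use the following fact:

> ($*$) A closed window of length $D_l$ contains at most $l\eta D_l$ light hits whose times are not $l$-dense.

Indeed, if $t$ is the time of the last such hit, then all of them lie in $[t-D_l,t]$.

We prove by induction on $l\le m$ that $(t-2D_l,t)$ is $(m-l,\delta_l)$-narrow whenever $t$ is $l$-dense. The case $l=0$ is Lemma B.4.

Let $l<m$ and let $t$ be $(l+1)$-dense. The window $[t-D_{l+1},t]$ is a union of $q$ windows of length $D_l$. By ($*$), the number of its light hits at $l$-dense times is at least

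$$(l+1)\eta D_{l+1}-q\,l\eta D_l=\eta D_{l+1}=2QR_l.$$

Among them, choose $Q$ with distinct values of $j_l(s)$, at times $t_1\le\dots\le t_Q$. The induction hypothesis and (8) let us apply Lemma B.5 to the pairs $(t_j-2D_l,t_j)$. It shows that $(t_1-2D_l,t_Q)$ is $(m-l-1,\delta_{l+1})$-narrow. Since $t-2D_{l+1}\le t_1-2D_l$ and $t\ge t_Q$, the same holds for $(t-2D_{l+1},t)$. This completes the induction.

*Step 4: no dimension remains for level $m$.* A light hit at an $m$-dense time $t$ would satisfy $\|\Pi_{t-2D_m}\mathbf z\|\le\delta_m\|\mathbf z\|$. This contradicts (8), because $\delta_m<\theta$. By ($*$), the total number of light hits is thus at most

$$m\eta D_m\lceil T/D_m\rceil\le2m\eta T\le36000\,mT/(\mu u).$$

Adding (7) proves the lemma. ∎

### B.3 Proof of Theorem 4.1

**Choosing the Slope.** Let $\mathbf x_0,\dots,\mathbf x_P$ be the candidates named by time $T$. The number $P$ depends only on the schedule. Each parameter vector

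$$\mathbf p=(\hat s_k,\hat a_k)_{k=0}^P\in\mathcal B:=([-J,J]\times[0,8])^{P+1}$$

defines an admissible function $\phi_{\mathbf p}$ through

$$\phi_{\mathbf p}'(s):=-\max_k\big(\hat a_k-|s-\hat s_k|\big)_+.$$

Perform the reference run with $\phi=\phi_{\mathbf p}$, and set

$$\Gamma(\mathbf p):=\Big(s(\mathbf x_k),\ 40\big(\tfrac15-\|\nabla_{\mathbf w,\mathbf z}F(\mathbf x_k)\|\big)_+\Big)_{k=0}^P.$$

By the choice of $J$, the map $\Gamma$ sends $\mathcal B$ into itself. Each gradient is jointly continuous in $\mathbf p$ and its query point, and the method's coefficients are continuous. By induction over arrivals, $\Gamma$ is continuous. Brouwer's theorem states that a continuous map from a compact box to itself has a fixed point. Fix $\mathbf p=\Gamma(\mathbf p)$.

Suppose $\|\nabla_{\mathbf w,\mathbf z}F(\mathbf x_k)\|\le1/10$. Then $\hat a_k\ge4$ and $\hat s_k=s(\mathbf x_k)$, so $|\phi'(s(\mathbf x_k))|\ge4$. Lemma B.2 gives $|\partial_sF(\mathbf x_k)|\ge1$. In every case, therefore,

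$$\|\nabla F(\mathbf x_k)\|\ge1/10\qquad(0\le k\le P).\tag{9}$$

Only balanced candidates have $\hat a_k>0$. Hence $\phi'$ vanishes outside $N$ intervals of length $17$, and $\int|\phi'|\le136N$. Lemmas B.1 and B.6 give

$$F(\mathbf 0)-\inf F\le136\,C_1\frac{mT}{\mu u}+2n.\tag{10}$$

**Scaling.** Return to the parameters of the theorem, and mark normalized quantities with a tilde. Put $\gamma:=20\sqrt\varepsilon$ and

$$f_i(\mathbf x;\xi):=\frac{14\gamma^2}L\,\tilde f_i\Big(\frac{L\mathbf x}{14\gamma};\xi\Big),\qquad\tilde\sigma:=\frac\sigma\gamma,\qquad\tilde\Delta:=\frac{\Delta L}{14\gamma^2}.$$

An $m$-vector method for the $f_i$ induces one for the $\tilde f_i$. Apply the construction to the induced method, with

$$T:=\frac{\tilde\Delta\,\mu}{272\,C_1m}\cdot\frac{\tilde\sigma^2}n.$$

For small enough $c$, the condition on $\varepsilon$ ensures $\tilde\sigma\ge2n^4$, $T\ge\tilde\sigma^2$, $\tilde\Delta\ge4n$ and $5n\gamma\le\zeta$. By (10), the normalized gap is at most $\tilde\Delta$. The scaled problem thus satisfies Assumptions 2.1–2.3 with $\rho=0$.

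By (9), with probability at least $1/2$, all candidates up to time $T$ have squared gradient norm at least $\gamma^2/100=4\varepsilon$. Finally, $T$ is an absolute constant times $(\mu/m)\,\Delta L\sigma^2/(n\varepsilon^2)$, and

$$\frac\mu m\ge\frac{n^{1/(2m)}}{2\sqrt{m^3\log n}}.\qquad∎$$

### B.4 Proof of Theorem 4.2 and Corollary 4.3

The notation here is independent of Appendices B.1–B.3.

**Parameters.** Define

$$p_l:=\frac{|\mathcal T_l|}n,\qquad S_l:=\frac1n\sum_{i\in\mathcal T_l}\tau_i,\qquad\hat\tau:=4n^{1/m}\tau_{1/2},\qquad\kappa:=\frac{\sigma^2}{n\tau_{\max}}.$$

The numbers $\bar a_l:=\frac1n\sum_{i\in\mathcal T_l}a_i$ sum to one. We have $S_l\le\lambda^l\bar a_l\tau_{1/2}$ for all $l$, and $p_l\le\lambda^{1-l}\bar a_l$ for $l\ge2$. Hence

$$\sqrt{S_1}+\sum_{l\ge2}\sqrt{p_lS_l}\le\sqrt{\hat\tau}.$$

Assume $L\alpha\le1/(64(1+\rho))$, and choose $\beta_l:=\min\{1,16L\alpha\sqrt{p_l\hat\tau/S_l}\}$. Then

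$$\sum_{l\ge2}\frac{L\alpha p_l}{\beta_l}\le L\alpha+\frac1{16}\le\frac18,\qquad\sum_{l\ge2}\beta_lS_l\le16L\alpha\hat\tau,\qquad S_1\le\hat\tau.\tag{11}$$

**Cycle Decomposition.** The function $H_l:=\frac1n\sum_{i\in\mathcal T_l}F_i$ is $p_lL$-smooth. Write the $\omega$-weighted sum of the gradients from tier $l$ in cycle $t$ as $\nabla H_l(\mathbf x^t)+\mathbf b_l^t+\boldsymbol\nu_l^t$. Here $\boldsymbol\nu_l^t$ collects the sampling errors, and $\mathbf b_l^t$ is the bias from evaluating away from $\mathbf x^t$.

In order of delivery, the sampling errors are martingale differences. They are therefore orthogonal in $L^2$, and $\mathbb E\|\boldsymbol\nu_l^t\|^2\le\kappa S_l$. Let $\mathbf v_l^t$ be the buffer at the start of cycle $t$. Then

$$\mathbf x^{t+1}=\mathbf x^t-\alpha(\mathbf d^t+\boldsymbol\nu_1^t),\qquad\mathbf d^t:=\nabla H_1(\mathbf x^t)+\mathbf b_1^t+\sum_{l\ge2}\mathbf v_l^t.$$

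For a random sequence, use the norm $\|\mathbf a\|_*^2:=\frac1M\sum_{t=0}^{M-1}\mathbb E\|\mathbf a^t\|^2$. We extend $\mathbf x^t$, the steps, the biases and the errors by zero to $t<0$. Delaying such a sequence does not increase its norm. Put

$$G:=\|\nabla F(\mathbf x^t)\|_*,\qquad E:=\|\mathbf d^t-\nabla F(\mathbf x^t)\|_*,\qquad V:=L\alpha\kappa\hat\tau.$$

All norms below are finite, by smoothness and bounded variance.

**Cycle Bias.** Let $\ell^t$ be the length of the path traced by the model in cycle $t$, and let $r^t:=\ell^{t-1}+\ell^t$. Every gradient delivered in cycle $t$ was evaluated within distance $r^t$ of $\mathbf x^t$. Thus $\|\mathbf b_l^t\|\le p_lLr^t$.

Let $Y^t:=\zeta+\rho\|\nabla F(\mathbf x^t)\|+Lr^t$. The opening step of the cycle has length at most $\alpha(\|\mathbf d^t\|+Y^t)$. The remaining steps have total length at most $\alpha Y^t$, plus a noise contribution of $L^2$ norm at most $\alpha\sigma$. Hence

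$$\|r\|_*\le2\alpha\big(G+E+\sigma+2\zeta+2\rho G+2L\|r\|_*\big).$$

Solving for $\|r\|_*$ and using the bound on $\alpha$ gives

$$\sum_l\|\mathbf b_l\|_*\le L\|r\|_*\le\frac{G+E}8+8L\alpha(\sigma+\zeta).\tag{12}$$

**Buffer Error.** Let $\pi_{l,j}:=\beta_l(1-\beta_l)^{j-1}$, and let $\boldsymbol\nu_l^{\rm init}:=\mathbf v_l^0-\nabla H_l(\mathbf 0)$. Unrolling the buffer recursion gives

$$\begin{aligned}\mathbf v_l^t-\nabla H_l(\mathbf x^t)={}&\sum_{j\ge1}\pi_{l,j}\big(\nabla H_l(\mathbf x^{t-j})-\nabla H_l(\mathbf x^t)\big)+\sum_{j\ge1}\pi_{l,j}\mathbf b_l^{t-j}\\&+\Big[\sum_{j\ge1}\pi_{l,j}\boldsymbol\nu_l^{t-j}+(1-\beta_l)^t\boldsymbol\nu_l^{\rm init}\Big].\end{aligned}$$

We have $\sum_j\pi_{l,j}^2\le\beta_l$. By orthogonality and (11), the sum of the brackets over $l\ge2$ has mean square at most $16V+\kappa\tau_A/M_0$.

For the first sum, we use

$$\|\mathbf x^t-\mathbf x^{t-j}\|_*\le\alpha\big(j(G+E)+\sqrt{j\kappa S_1}\big),$$

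together with $\sum_jj\pi_{l,j}=1/\beta_l$ and $\sum_j\sqrt j\,\pi_{l,j}\le\beta_l^{-1/2}$. By (11) and Cauchy–Schwarz, its total contribution is at most

$$\sum_{l\ge2}L\alpha p_l\Big(\frac{G+E}{\beta_l}+\sqrt{\frac{\kappa S_1}{\beta_l}}\Big)\le\frac{G+E}8+\sqrt V.$$

Combining these bounds with (12) gives $E\le(G+E)/4+W$, where

$$W:=5\sqrt V+\sqrt{\kappa\tau_A/M_0}+8L\alpha(\sigma+\zeta).$$

Therefore $E\le(G+4W)/3$.

**Descent.** Sum the descent inequality for $F$ over the cycles, and use $\mathbb E\langle\nabla F(\mathbf x^t),\boldsymbol\nu_1^t\rangle=0$. This yields

$$G^2\le\frac\Delta{\alpha M}+GE+L\alpha(G+E)^2+V.$$

Here $GE\le G^2/2+8W^2/3$, $L\alpha(G+E)^2\le(G^2+W^2)/16$ and $V\le W^2/25$. Hence

$$G^2\le\frac{3\Delta}{\alpha M}+7W^2.$$

For a small absolute constant $c'$, choose

$$\alpha=\frac{c'}L\min\Big\{\frac1{1+\rho},\frac{\sqrt\varepsilon}{\sigma+\zeta},\frac\varepsilon{\kappa\hat\tau}\Big\},\qquad M_0=\Big\lceil\frac{\kappa\tau_A}{c'\varepsilon}\Big\rceil,\qquad M=\Big\lceil\frac{6\Delta}{\alpha\varepsilon}\Big\rceil.$$

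Then $G^2\le\varepsilon$. The running time $(M_0+M)\tau_{\max}$ has the order stated in Theorem 4.2. ∎

*Proof of Corollary 4.3.* For the times (2), $\tau_{1/2}\le2(1+\log n)^2$. Letting $\varepsilon\to0$ in Theorem 4.2 gives the upper bound, for every $m$. Theorem 4.1 and $m\le\log n$ give the lower bound.

Now let $n$ be large and $\log^5n\le\tau\le n$. For $m=\lceil2\log n/\log\tau\rceil$, the upper bound is $\mathcal O(\sqrt\tau\log^2n)\le\tau$. For $m\le\log n/(4\log\tau)$, we have $n^{1/m}\ge\tau^4\ge C\log^2n$, and the lower bound is $\Omega(\tau^2/\log^2n)>\tau$. ∎
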